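# Belief Updating in Multiply Sectioned Bayesian Networks with Repeated Communication: A Tight Worst-Case Trade-off between Schedule and Cluster Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiply sectioned Bayesian network (MSBN), adjacent subnets exchange belief through a linkage tree, which is required to represent the whole belief over their shared variables. This can force a table over all $n$ shared variables, even when the network has a junction tree whose clusters have at most $k$ variables and each lie within one subnet. We drop the requirement, keep the operation UpdateBelief unchanged, and ask how far repeated communication can shrink the clusters while all cluster posteriors remain exact.

We answer this for every hypertree and every schedule of updates. Let $\theta$ be the least number of U-turns in a walk on the hypertree that is not a subsequence of the schedule. For discrete variables, $\theta\ge1$ and $n\ge k\ge3$, the cluster size that UpdateBelief needs in the worst case is $\Theta(k(n/k)^{1/\theta})$, with absolute constants. For $r$ repetitions of CommunicateBelief, the exponent is $1/(2r-1)$ on a hyperchain rooted at an end and $1/r$ otherwise.

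`keywords`: Bayesian networks, multi-agent inference, linkage trees, expectation propagation, communication rounds.

## 1 Introduction

A multiply sectioned Bayesian network (MSBN) [14] divides a Bayesian network among subnets arranged in a hypertree. Adjacent subnets exchange belief only over the variables that they share, called their d-sepset. For inference, each subnet is compiled into a junction tree (JT), and each d-sepset into a JT called a linkage tree. Xiang [12] showed that one exchange, UpdateBelief, needs just two local propagations. One inward and one outward sweep of exchanges, together called CommunicateBelief, then make all subnets consistent.

The price is paid during compilation. A linkage tree is accepted only if it can represent the entire belief over its d-sepset. This may force a linkage as large as the d-sepset in a network that otherwise needs clusters of only three variables. Other improvements to MSBN inference reorder the local propagations [11], or use lazy evaluation and a separate triangulation for each direction [13]. They still transmit the exact function over the d-sepset, and so face the same obstacle.

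This paper asks what happens if we accept any linkage tree whose linkages have hosts, and repeat the communication instead. How small can the clusters be, if the posterior of every cluster must still be exact?

The answer depends on the schedule through a single number $\theta$: the least number of U-turns in a walk on the hypertree that the schedule does not contain as a subsequence. Suppose that an MSBN has $n$ shared variables, and has a JT with clusters of size at most $k$, each lying within one subnet. For $\theta\ge1$ and $n\ge k$, we construct local JTs and linkage trees with clusters of size at most
$$8k\,(n/k)^{1/\theta}$$
on which the schedule is exact. For every such schedule, this is optimal for UpdateBelief in the worst case, up to an absolute constant. With two subnets and bounded $k$, running CommunicateBelief twice therefore reduces the worst-case cluster size from order $n$ to order $n^{1/3}$.

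With an arbitrary linkage tree, UpdateBelief is an expectation propagation step with a JT-structured message, of the kind studied by Minka and Qi [7]. Welling, Minka and Teh [10] related the fixed points of such methods to generalized belief propagation. These methods, like join-graph propagation [5], trade cluster size for accuracy, whereas we keep exactness and pay in messages. Paskin and Guestrin [9] obtain exact distributed inference at a cost governed by the model. They forward clusters of a precalibrated JT, which need not lie in the interface between two agents. To our knowledge, the trade-off studied here has not been considered before.

Several ingredients come from elsewhere. Layering a tree by subtree size is familiar from tree contraction [6], balanced tree decompositions [1] and distributed algorithms on trees [2]. Our lower bound treats propagation on parity constraints as erasure decoding [4], and its alternating construction is in the spirit of round hierarchies in communication complexity [8].

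Section 2 presents the idea with a circuit, and Section 3 gives the definitions. Section 4 reshapes a global JT so that its paths make few U-turns. Section 5 derives local JTs and linkage trees from it, and Section 6 proves that inference in them is exact. Section 7 gives the lower bound. Section 8 evaluates particular schedules.

## 2 Passing less than the d-sepset belief

Suppose that subnet 1 models a chain of gates computing $z=x_1\oplus\cdots\oplus x_m$, with private intermediate signals. Subnet 0 gives the inputs independent priors, and has a separate noisy sensor on each input and on $z$. The d-sepset is $\{x_1,\dots,x_m,z\}$.

Clusters of three variables suffice for this network. But the parity constraint is not a product of tables over proper subsets of the d-sepset. Transmitting it takes a table with $2^{m+1}$ entries.

Now use the linkages $\{z,x_1\},\dots,\{z,x_m\}$, and add $z$ to the clusters of subnet 1 so that they have hosts. Let subnet 0 send first. Its belief over the d-sepset is a product, so it arrives intact. Subnet 1 then returns the exact tables $P(z,x_s)$. Subnet 0 now wrongly regards the inputs as independent given $z$, yet the posterior of every linkage is right. If it later learns more about $z$, it can even revise each $x_s$ without consulting subnet 1.

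Two features of the example generalize. First, a large table was avoided by sending information into a subnet and back, which is a U-turn. Nested circuits need one U-turn per layer. Second, keeping the output in every linkage allows later information to reach the inputs without repeating the U-turn.

## 3 Hosted forests and schedules

An MSBN has a hypertree $H$ with at least two subnets. Subnet $i$ holds a set $N_i$ of finite-valued variables, and the subnets holding any one variable are connected in $H$. Adjacent subnets have the d-sepset $I_{ij}=N_i\cap N_j$. The probability table of each variable is assigned to a subnet that holds its *family*, that is, the variable and its parents.

Evidence on a variable may be entered in any subnet that holds it. Tables may contain zeros, but the evidence has positive probability. We write $P$ for the posterior distribution. A variable is *shared* if at least two subnets hold it.

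**Definition 1** *The* `sectioned width` *of an MSBN is the least $k$ for which there is a JT over all its variables such that every family lies in a cluster, every cluster lies in some $N_i$, and no cluster has more than $k$ variables.*

These are the JTs of the constrained triangulations in [13]. Throughout, a JT may have empty or redundant clusters. Merging them into their neighbors has no effect on inference.

**Definition 2** *A* `hosted forest` *consists of a JT $T_i$ over each $N_i$ and a JT $L$, the* `linkage tree`*, over each $I_{ij}$. Every family assigned to $i$ lies in a cluster of $T_i$. Every cluster of $L$, called a* `linkage`*, lies in a cluster of $T_i$ and in a cluster of $T_j$.*

The linked junction forests of [12] are hosted forests. They also require that $L$ be obtainable from the local JT by eliminating the variables outside the d-sepset (Definition 6 of [12]). We omit this condition.

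Let $B_i$ and $B_L$ be the beliefs represented by $T_i$ and $L$. Initially $B_i$ is the product of the tables assigned to $i$, and $B_L=1$. We write $B(X)$ for the marginal of $B$ on $X$, and take any quotient with denominator zero to be zero. The *projection* of $B$ on $L$ is
$$\pi_L(B)=\prod_l B(l)\Big/\prod_q B(q),$$
where $l$ ranges over the linkages and $q$ over the sepsets of $L$.

**Operation 3 (UpdateBelief [12])** *The* `message` *$x\to y$ over the linkage tree $L$ between $x$ and $y$ replaces $B_L$ and $B_y$ by*
$$B'_L=\pi_L(B_x),\qquad B'_y=B_y\,B'_L/B_L .$$

This is the net effect of Operation 19 of [12] with an internally consistent sender, since the extended linkage beliefs multiply to $\pi_L(B_x)$. That implementation, with its two local propagations [3], applies to any hosted forest.

For the analysis we need only the functions. A *system* consists of sets $N_i$ as above, linkage trees, and nonnegative functions $B_i$ and $B_L$ satisfying two conditions. Each $B_L$ is a product of tables over linkages, and wherever $B_L$ vanishes, so do the beliefs at both ends of $L$. The *joint system belief* (JSB) is $\prod_i B_i/\prod_L B_L$.

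**Proposition 4** *A message $x\to y$ turns a system into a system with the same JSB. Moreover, $B'_L$ vanishes wherever $B_L$ does, and $B'_y=B_yf$ for every function $f$ with $B'_L=B_Lf$.*

Proof:

Suppose that $B'_L$ is positive at a configuration. Its restriction to any linkage extends to a configuration where $B_x$, and hence $B_L$, is positive. So every linkage table of $B_L$ is positive at the given configuration. This proves the claim about zeros. The claim about $f$ follows because $B_y=0$ wherever $B_L=0$.

Where $B'_L=0$, both $B_x$ and $B'_y$ vanish, and so do the old and new JSB. Elsewhere $B'_y/B'_L=B_y/B_L$. Finally, $B'_y$ keeps all zeros of $B_y$, as the other linkage trees at $y$ require. $\square$

The initial state is a system, and entering evidence keeps it one. Hence the JSB is always proportional to $P$. In particular, every $B_i$ is positive on the support of $P$.

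**Definition 5** *A* `schedule` *$\sigma$ is a finite sequence of messages. It is* `exact` *on a hosted forest if, for all probability tables and evidence, entering the evidence and running $\sigma$ makes $B_i(C)$ proportional to $P(C)$ for every cluster $C$ of every $T_i$.*

*The schedule* `carries` *a walk on $H$ if the steps of the walk form a subsequence of $\sigma$, not necessarily consecutive. A* `U-turn` *of a walk is a pair of consecutive steps $x\to y$, $y\to x$. The* `turn number` *$\theta(\sigma)$ is the least number of U-turns in a walk that $\sigma$ does not carry.*

If $\theta(\sigma)=0$, then evidence from some subnet cannot reach some other subnet at all. We therefore consider $\theta(\sigma)\ge1$.

## 4 Folding a junction tree

In this section, we reshape a global JT so that information flowing to its root seldom turns around in the hypertree.

**Definition 6** *An* `owned JT` *is a rooted JT $J$ over all variables, in which each node $u$ has a cluster $C_u$ and an* `owner` *$o(u)$ in $H$, such that:*

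*(1) $C_u\subseteq N_{o(u)}$, and the root cluster is empty.*

*(2) Adjacent nodes have equal or adjacent owners.*

*(3) Every family lies in a cluster, and every variable of $N_i$ lies in a cluster owned by $i$.*

Let $\mathrm{sep}(u)$ be the sepset between $u$ and its parent, taken to be empty at the root. Let $\mathrm{new}(u)=C_u\setminus\mathrm{sep}(u)$. The sets $\mathrm{new}(u)$ partition the variables.

The edge from $u$ to its parent *crosses* $x\to y$ if $x$ owns $u$ and a different subnet $y$ owns the parent. The crossing edges of an upward path in $J$ form a walk on $H$, called the walk of the path.

**Operation 7 (Fold)** *Let $Q$ be a connected set of non-root nodes, and let $p$ be the parent of its top node. Mark $p$ and the nodes of $Q$ active. Take the subnets $x\ne o(p)$ in order of decreasing distance from $o(p)$, and let $y$ be the neighbor of $x$ toward $o(p)$. For each maximal connected set $Z$ of active nodes owned by $x$:*

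*(1) Let $W$ be the union of the sepsets of the edges joining $Z$ to other active nodes.*

*(2) Create an active node with cluster $W$ and owner $y$, and move those edges from $Z$ to it.*

*(3) Add $W$ to every cluster of $Z$, join one node of $Z$ to the new node, and mark $Z$ inactive.*

When $Z$ is treated, no subnet beyond $x$ owns an active node. So the moved edges lead to nodes owned by $y$, and $W\subseteq I_{xy}$. A variable outside $W$ uses none of the moved edges. A variable in $W$ now occurs throughout $Z$ and in the new node, so its occurrences remain connected.

Thus Fold preserves Definition 6. Edges not internal to $Z$ keep their sepsets, and the new edge has sepset $W$.

**Proposition 8** *Let an MSBN have sectioned width at most $k$ and at most $n$ shared variables. Let $h\ge1$ be an integer, let $\rho$ be any subnet, and put $\Delta=\max\{1,(n/k)^{1/h}\}$. Then there is an owned JT, with root owned by $\rho$, such that:*

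*(1) The walk of every upward path has fewer than $h$ U-turns.*

*(2) Clusters have size at most $2(\Delta+1)k$, and sepsets of crossing edges have size at most $(\Delta+1)k$.*

Proof:

Start with a JT from Definition 1, and give each cluster an owner that holds it. For each $i$ and $v\in N_i$, attach a leaf $\{v\}$ owned by $i$ to a cluster containing $v$. Attach an empty root owned by $\rho$. Subdivide each edge by copies of its sepset, one for each subnet strictly between its two owners. The result is an owned JT with clusters of size at most $k$.

Let $s(u)$ count the shared variables that are new at $u$ or at a descendant. The *level* of a non-root node $u$ is the least integer $t\ge1$ with $s(u)\le k\Delta^t$. Levels are at most $h$ and do not decrease upward. A *piece* is a maximal connected set of non-root nodes of equal level. Apply Fold to every piece. The applications do not interfere, since Fold leaves $p$ and the sepsets between pieces unchanged.

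(1) Take a node of a piece, or a node created for it. After folding, the owners on the path from this node to $p$ move steadily toward $o(p)$, so the walk has no U-turn. An upward path passes through at most $h$ pieces. Its walk therefore has at most $h-1$ U-turns.

(2) We bound each set $W$. In a piece of level 1, $W$ consists of shared variables occurring in the piece. At most $k$ of these lie in the sepset above the piece, and there are at most $k\Delta$ others.

In a piece $Q$ of level $t\ge2$, every leaf has $s>k\Delta^{t-1}$, while the top has $s\le k\Delta^t$. So $Q$ has fewer than $\Delta$ leaves. The active tree is always a contraction of $Q\cup\{p\}$, and distinct edges leaving $Z$ lead toward distinct leaves of $Q$ or toward $p$. Hence $W$ is a union of at most $\Delta+1$ original sepsets.

In both cases $|W|\le(\Delta+1)k$. Each cluster is enlarged at most once, and each crossing edge has either an original sepset or some $W$. $\square$

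## 5 Linkage trees from an owned junction tree

In this section, we turn an owned JT $J$ into a hosted forest. Root $H$ at the owner $\rho$ of the root of $J$. Let $J_i$ be the set of nodes owned by $i$ or by a descendant of $i$ in $H$. The connected components of $J_i$ are the *excursions* of $i$.

For $u\in J_i$, let $w_i(u)$ be the sepset above the top node of the excursion containing $u$. For $u\notin J_i$, let $w_i(u)=\emptyset$. Note that $w_\rho(u)$ is always empty. The set $w_i(u)$ plays the role of the output $z$ in Section 2.

If $j$ is a child of $i$, then every edge leaving an excursion of $j$ joins a node owned by $j$ to a node owned by $i$. In particular, $w_j(u)\subseteq I_{ij}$.

**Definition 9** *All trees of the forest $F(J)$ have the nodes and edges of $J$. For a child $j$ of $i$, the linkage tree $L_j$ between them has the linkages*
$$l_j(u)=(C_u\cap I_{ij})\cup w_j(u).$$
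*If $o(u)=i$, let $A_i^0(u)=C_u$. Otherwise let $A_i^0(u)$ be the linkage at $u$ in the linkage tree leading from $i$ toward $o(u)$. The auxiliary tree $T_i^0$ has the clusters $A_i^0(u)$. The local tree $T_i$ has the clusters*
$$A_i(u)=A_i^0(u)\cup w_i(u).$$

Each of these trees arises by restricting $J$ to $N_i$ or $I_{ij}$, and then adding to all nodes of certain connected sets the sepset above the set. So each is a JT, and its sepset above $u$ is its cluster at $u$ minus $\mathrm{new}(u)$.

Also $C_u\cap N_i\subseteq A_i^0(u)$ and $l_j(u)\subseteq A_i(u)\cap A_j(u)$. Hence $F(J)$ is a hosted forest. Each of its clusters lies in the union of one cluster of $J$ and at most two sepsets of crossing edges.

The added set $w_i(u)$ is needed to compute the messages that $i$ sends to its parent. The next proposition shows that it is not needed to represent the belief of $i$.

**Proposition 10** *After any sequence of messages and evidence entries in $F(J)$, each $B_i$ is a product of tables over the clusters of $T_i^0$.*

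Proof:

Call a function *plain* if it is a product of nonnegative tables over subsets of clusters of $J$. Products and quotients of plain functions are plain. We maintain, for each $j\ne\rho$, a product $U_j$ of tables over the linkages $l_j(u)$ with $u\in J_j$, such that
$$B_{L_j}=U_j\cdot(\text{plain}),\qquad B_i=\prod_{j\text{ child of }i}U_j\cdot(\text{plain}).\tag{1}$$
This implies the proposition. It holds initially with $U_j=1$, and entering evidence preserves it. Let $j$ be a child of $i$.

The message $j\to i$ multiplies $B_{L_j}$ and $B_i$ by the same product of linkage tables. Put the tables at nodes of $J_j$ into $U_j$. The remaining ones are plain.

For the message $i\to j$, write $\pi_{L_j}(B_i)$, up to a constant, as the product over $u$ of
$$B_i(l_j(u))\big/B_i(l_j(u)\setminus\mathrm{new}(u)).$$
The terms with $u\notin J_j$ are plain.

Let $Z$ be an excursion of $j$, let $w$ be the sepset above it, and let $V$ be the union of its linkages. These linkages are exactly the clusters of $T_i^0$ on $Z$, and $B_i$ factorizes over $T_i^0$. Hence the terms with $u\in Z$ multiply to $B_i(V)/B_i(w)$.

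Compute $B_i(V)$ by summing out each branch of $T_i^0$ attached to $Z$. Each branch begins at a node owned by $i$, whose cluster is a cluster of $J$. So it contributes a plain table. By (1), the tables located within $Z$ are plain tables and the tables of $U_j$ on $Z$.

Multiplying over all excursions gives $\pi_{L_j}(B_i)=U_jg'$ with $g'$ plain. If $B_{L_j}=U_jg$ with $g$ plain, then by Proposition 4 the message multiplies both $B_{L_j}$ and $B_j$ by the plain function $g'/g$. $\square$

## 6 Coherence of repeated communication

Messages in $F(J)$ are in general approximations, and we must show that their errors do not persist. We do so by removing variables from the analysis, one block and one subnet at a time. The subnets themselves remove nothing.

A *kernel* from $q$ to $S$ is a nonnegative table over $S\cup q$ that sums to one over $S$ for each configuration of $q$.

**Proposition 11** *In a system, let $B_x=B_x^-\kappa$, where $\kappa$ is a kernel from $q$ to $S$ and $B_x^-$ does not involve $S$. Assume one of the following:*

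*(a) No other subnet holds a variable of $S$.*

*(b) The set $S\cup q$ is a leaf linkage, with sepset $q$, of the linkage tree $L$ between $x$ and $y$. No other neighbor of $x$ holds a variable of $S$, and $B_L=\pi_L(B_x)$.*

*Delete $S$ from $N_x$ and replace $B_x$ by $B_x^-$. In case (b), also remove the leaf and sum $S$ out of $B_L$. The result is a system. If the same messages are run in both systems, then their beliefs always agree, except that the original $B_x$, and in case (b) also $B_L$, carries one extra factor, a common kernel from $q$ to $S$.*

*In case (a), this kernel is always $\kappa$, and the original JSB is the reduced JSB times $\kappa$. In case (b), the two JSBs are equal. The kernel then changes only at a message $y\to x$, which sets it to a version of $B_y(S\mid q)$.*

Proof:

In case (a), no message depends on $\kappa$ or involves $S$, and all claims follow.

In case (b), let $L^-$ be $L$ without the leaf. For any belief $B$, and any version of the conditional,
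$$\pi_L(B)=\pi_{L^-}(B)\,B(S\mid q).$$
Thus initially $B_L=B_L^-\kappa$, where $B_L^-$ is a product of tables on $L^-$. Where $B_L^-$ vanishes, so do $B_x^-$ and $B_y$. So the reduced state is a system. In the JSB, $\kappa$ cancels wherever it is positive. Where $\kappa=0$ we have $B_y=0$, and both JSBs vanish.

Now consider a message over $L$. Suppose that it turns $B_L^-$ into $B_L^-f$ in the reduced system.

If the message is $x\to y$, then the original system gets $B'_L=B_L^-f\kappa=B_Lf$. By Proposition 4, both systems multiply $B_y$ by $f$.

If the message is $y\to x$, then $B'_L=B_L^-f\kappa'$ with $\kappa'=B_y(S\mid q)$. We claim that $B'_x=B_x^-f\kappa'$. Where $B_L>0$, this follows by cancellation. Where $B_L=0$, we have $B'_x=0$ and $B_L^-f\kappa'=0$. Then $B_x^-f\kappa'=0$ too, since $B_x^-$ vanishes wherever $B_L^-$ does.

Messages over other linkage trees neither depend on the kernel nor alter it. $\square$

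We can now prove the upper bound.

**Theorem 12** *Let $\sigma$ be a schedule with $\theta=\theta(\sigma)\ge1$. Every MSBN on the same hypertree, with sectioned width at most $k$ and at most $n$ shared variables, has a hosted forest on which $\sigma$ is exact and whose clusters have size at most*
$$8k\max\{1,(n/k)^{1/\theta}\}.$$

Proof:

*Step 1: choosing the forest.* Number the messages of $\sigma$ from 1. Let $\tau(x\to y)$ be the least $t$ such that the first $t$ messages carry every walk that ends with $x\to y$ and has fewer than $\theta$ U-turns. By minimality, message number $\tau(x\to y)$ is $x\to y$. For $z\ne y$, appending $x\to y$ to a walk ending with $z\to x$ adds no U-turn. Hence
$$\tau(z\to x)<\tau(x\to y)\qquad(z\ne y).\tag{2}$$

Orient each edge of $H$ in the direction with the smaller $\tau$, and let $\rho$ be a sink. Put $t_0=\max_j\tau(j\to\rho)$. By (2) and the choice of $\rho$, we have $\tau(\rho\to j)>t_0$ for every neighbor $j$. Thus, by (2), $\tau$ is at most $t_0$ on steps toward $\rho$ and greater than $t_0$ on steps away from it.

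Take $J$ from Proposition 8 with this $\rho$ and $h=\theta$. The clusters of $F(J)$ have size at most $4(\Delta+1)k\le8k\Delta$. It remains to prove exactness.

*Step 2: deletion times.* For an edge $e$ of $J$ crossing $x\to y$, let $t(e)$ be the least $t$ such that the first $t$ messages carry the walks of all upward paths ending with $e$. Then message $t(e)$ is $x\to y$, and $t(e)\le\tau(x\to y)$. Also $t(e')<t(e)$ for every crossing edge $e'$ below $e$.

For a subnet $x$ and a non-root node $u$, let $d(x,u)$ be the maximum of $t(e)$ over the crossing edges in the subtree rooted at $u$. If $x\ne o(u)$, count only edges crossing from $x$ to its neighbor toward $o(u)$. An empty maximum is 0. These times have three properties.

(i) If $u'$ is a descendant of $u$, then $d(x,u')\le d(x,u)$.

This is immediate if $x=o(u)$, or if $o(u')$ and $o(u)$ lie in the same direction from $x$. Otherwise the path from $u'$ to $u$ contains an edge counted in $d(x,u)$, and this edge is above all those counted in $d(x,u')$.

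(ii) If $z$ is a neighbor of $x$ farther from $o(u)$, then $d(z,u)\le d(x,u)$.

This is immediate if $x=o(u)$. Otherwise any edge crossing $z\to x$ is followed, on the way up to $u$, by an edge counted in $d(x,u)$.

(iii) If $x\ne o(u)$ and $\mathrm{new}(u)\cap N_x\ne\emptyset$, then $d(x,u)\ge1$, and message $d(x,u)$ goes from $x$ toward $o(u)$.

Indeed, by Definition 6(3), $x$ owns a descendant of $u$. So at least one edge is counted.

*Step 3: deleting the blocks.* Immediately after message $d(x,u)$, or at the start if $d(x,u)=0$, delete the block $S=\mathrm{new}(u)\cap N_x$ from $x$. Break ties by taking deeper nodes first and, for one node, subnets farther from its owner first. A linkage tree loses node $u$ when its end farther from $o(u)$ does. Deleting an empty block changes no belief, and we give it the kernel 1.

We check that Proposition 11 applies to every other deletion. By induction, the current reduced beliefs are marginals of the actual ones. By (i), $u$ is a leaf of the remaining part of $T_x^0$. So Proposition 10 supplies the required kernel, with $q=A_x^0(u)\setminus S$. By (ii), all neighbors of $x$ farther from $o(u)$ have already lost their blocks at $u$. If $x=o(u)$, this is case (a).

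Otherwise let $L$ lead from $x$ toward $o(u)$. Its linkage at $u$ is $A_x^0(u)=S\cup q$. By (i) and (ii), this linkage is still present and is a leaf. By (iii), the actual $B_L$ has just been set to the projection of the actual $B_x$, and this relation persists when leaf linkages are summed out. So we are in case (b).

Consequently, from time $d(x,u)$ on, there is a kernel $\kappa_x^u$ with
$$B_x(A_x(u))=B_x(A_x(u)\setminus\mathrm{new}(u))\;\kappa_x^u.\tag{3}$$
If $x=o(u)$, it never changes. Otherwise it changes only when $x$ receives a message from its neighbor $y$ toward $o(u)$, and then it becomes $B_y(S\mid q)$.

Call $\kappa_x^u$ *correct* if (3) also holds with $P$ in place of $B_x$. We use two facts.

(A) The kernel $\kappa_{o(u)}^u$ is correct.

Just before this deletion, the reduced JSB is proportional to a marginal of $P$ on a set containing $A_{o(u)}(u)$. The statement about the JSB in case (a) gives the claim.

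(B) Suppose that the kernels of $j$ are correct throughout an excursion of $j$, and let $w$ be the sepset above it. Then, for every $u$ in the excursion,
$$B_j(A_j(u)\mid w)=P(A_j(u)\mid w)\quad\text{wherever }P(w)>0.$$
If all kernels of $j$ are correct, then $j$ is *exact*, meaning that $B_j(A_j(u))$ is proportional to $P(A_j(u))$ for all $u$.

Both statements follow from (3) by induction down the tree. The set $A_j(u)\setminus\mathrm{new}(u)$ lies in the cluster of the parent of $u$. Within the excursion it contains $w$, and at the top of the excursion it equals $w$. For the second statement, start at the empty root.

*Step 4: toward $\rho$.* Let $j$ be a child of $i$, and let $u\in J_j$. We show that $\kappa_j^u$ is correct from just before message $\tau(j\to i)$ on, and that $\kappa_i^u$ is correct from just after it on. The proof is by induction from the leaves of $H$.

Let $e$ be the edge above the excursion of $j$ containing $u$. Both $d(j,u)$ and $d(i,u)$ are less than $t(e)\le\tau(j\to i)$, so both kernels exist in time. If $j$ owns $u$, then $\kappa_j^u$ is correct by (A). Otherwise $u\in J_{j'}$ for a child $j'$ of $j$, and the induction hypothesis applies by (2).

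The set $q=l_j(u)\setminus\mathrm{new}(u)$ contains $w_j(u)$. So by (B), every message $j\to i$ from number $\tau(j\to i)$ on sets $\kappa_i^u$ to a version of $P(S\mid q)$.

Now $A_i(u)=l_j(u)\cup w_i(u)$. The variables of $l_j(u)$ occur below $e$ in $J$, and those of $w_i(u)$ occur above it. Since $P$ factorizes over $J$, these two sets are independent given the sepset $w_j(u)$ of $e$. Therefore $P(S\mid q)=P(S\mid q\cup w_i(u))$, and $\kappa_i^u$ is correct. No other message changes it.

*Step 5: away from $\rho$.* Every crossing edge either crosses into $\rho$ or lies below an edge that does. So all deletion times are at most $t_0$. By (A), (B) and Step 4, $\rho$ is exact from time $t_0$ on.

Let $j$ be a child of $i$, and suppose that $i$ is exact from before message $\tau(i\to j)$ on. For $u\notin J_j$ we have $A_j(u)=l_j(u)\subseteq A_i(u)$. So that message, and every later message $i\to j$, makes $\kappa_j^u$ correct, and no other message changes it. For $u\in J_j$, the kernel is correct by Step 4.

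By (B), $j$ is exact from message $\tau(i\to j)$ on. By (2), this induction reaches every subnet. $\square$

The proof uses only Propositions 4 and 10 about the state in which $\sigma$ starts. Earlier messages and evidence therefore do no harm. As in [12], the same schedule serves for initialization and for later updating.

## 7 A matching lower bound

In this section, we turn a walk that a schedule fails to carry into a circuit that defeats every forest with small linkages.

**Theorem 13** *Let $\sigma$ be a schedule with $\theta=\theta(\sigma)\ge1$, and let $b\ge1$ and $\Delta\ge2$ be integers. There is an MSBN on the same hypertree with binary variables, sectioned width at most $3b$ and at most $2b\Delta^\theta$ shared variables, such that every hosted forest on which $\sigma$ is exact has a linkage of size greater than $b\Delta/10$.*

Proof:

*The circuit.* Arithmetic is modulo 2. Choose $b\times b$ matrices $R_1,\dots,R_\Delta$ such that, for each nonzero row vector $\phi$, the vector $(\phi R_1,\dots,\phi R_\Delta)$ has more than $b\Delta/10$ ones. They exist by the Gilbert–Varshamov argument. For random matrices, a given $\phi$ fails with probability less than $2^{-b\Delta/2}\le2^{-b}$, because the binary entropy of $1/10$ is less than $1/2$.

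Take a walk with $\theta$ U-turns that $\sigma$ does not carry. Cut it at its U-turns into paths numbered $0,\dots,\theta$. Path $t$ leads from a subnet $a_t$ to a different subnet $a_{t+1}$.

A *bundle* is a vector of $b$ binary variables. Arrange bundles in a complete $\Delta$-ary tree, with the leaves at level 0 and the root at level $\theta$. A bundle of level $t$ is held by the subnets on path $t$. The variables of level 0 have independent uniform priors, and are observed to be 0 in $a_0$.

A bundle $c$ of level $t\ge1$, with children $c_1,\dots,c_\Delta$, is computed in $a_t$ by
$$p_0=0,\qquad p_s=p_{s-1}+R_sc_s,\qquad c=p_\Delta,$$
where $p_1,\dots,p_{\Delta-1}$ are private to $a_t$.

The clusters $p_{s-1}\cup c_s\cup p_s$ form a JT as in Definition 1. There are $b(1+\Delta+\cdots+\Delta^\theta)\le2b\Delta^\theta$ shared variables. (If subnets must be nonempty and connected, add a dummy parent of all variables, held by every subnet. This adds one to both bounds and does not affect the argument.)

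*Beliefs are spaces of parity checks.* Each variable has one defining equation, given by its gate or its observation. Call these equations *generators*, and give each the level of the bundle that it helps to compute or observes. They are linearly independent, since they are triangular in a topological order.

Each $B_i$ is always a positive constant times the indicator of the solutions of a linear space $V_i$ of checks. Initially $V_i$ is spanned by the generators assigned to $i$. The marginal of such a belief on a set has the same form, with the checks supported in that set. Hence a message $x\to y$ adds to $V_y$ the span of those checks of $V_x$ that are supported in a linkage. We say that it *transmits* these checks.

*Small checks need the level below.* Suppose that all linkages have size at most $b\Delta/10$. A check *uses* level $t$ if its expansion in generators includes one of level $t$. We claim that a transmitted check that uses level $t\ge1$ also uses level $t-1$.

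Take a bundle $c$ of level $t$ whose gates occur in the expansion. Let $\phi_s$ be the coefficient vector of the equations for $p_s$. A transmitted check contains no private variable, so $\phi_1=\cdots=\phi_\Delta=\phi\ne0$. If level $t-1$ were not used, the coefficients of the check on $c_1,\dots,c_\Delta$ would be $(\phi R_1,\dots,\phi R_\Delta)$. This has too many ones for a linkage, which proves the claim.

*Recovering the walk.* Initially only $a_t$ has checks using level $t$, and the checks not using it form a subspace. Suppose that $a_{t+1}$ has a check using level $t$ at some time. Tracing senders backward gives a walk from $a_t$ to $a_{t+1}$, made of earlier messages in increasing order of time, each transmitting such a check. As $H$ is a tree, this walk contains path $t$ as a subsequence. If $t\ge1$, the claim shows that $a_t$ already had a check using level $t-1$ when it sent the first of these messages.

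Under $P$, the root bundle is zero. If $\sigma$ is exact, then $a_{\theta+1}$ finally has the check that a given bit of this bundle is zero. That check uses level $\theta$. Applying the preceding paragraph for $t=\theta,\dots,0$ shows that $\sigma$ carries the chosen walk, a contradiction. $\square$

**Corollary 14** *Let $\theta=\theta(\sigma)\ge1$ and $n\ge k\ge3$. Consider the MSBNs on the hypertree of $\sigma$ with sectioned width at most $k$ and at most $n$ shared variables. The least $c$ such that each of them has a hosted forest with clusters of size at most $c$, on which $\sigma$ is exact, satisfies*
$$\tfrac1{75}\,k(n/k)^{1/\theta}\ \le\ c\ \le\ 8\,k(n/k)^{1/\theta}.$$

Proof:

The upper bound is Theorem 12. Put $b=\lfloor k/3\rfloor\ge k/5$ and $\Delta=\lfloor(n/k)^{1/\theta}\rfloor$. If $\Delta\ge2$, then $\Delta\ge\frac23(n/k)^{1/\theta}$ and $2b\Delta^\theta\le n$, so Theorem 13 gives the lower bound. Otherwise a single family of $k$ variables gives it. $\square$

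## 8 Efficiency gain from repetition

By Corollary 14, comparing schedules in the worst case amounts to computing their turn numbers.

**Proposition 15** *For $r\ge1$ repetitions of CommunicateBelief from a fixed root, $\theta=2r-1$ if $H$ is a chain rooted at an end, and $\theta=r$ otherwise.*

Proof:

A *valley* is a step away from the root followed immediately by a step toward it. Every valley is a U-turn. One CommunicateBelief carries exactly the walks without valleys. Hence $r$ repetitions fail exactly on the walks with at least $r$ valleys.

If some subnet has two children, a walk visiting them alternately has $r$ valleys and no other U-turn. Otherwise $H$ is a chain rooted at an end, and another U-turn lies between any two consecutive valleys. A walk oscillating on one edge then attains $2r-1$. $\square$

For two subnets and bounded $k\ge3$, one, two and three repetitions thus need worst-case clusters of order $n$, $n^{1/3}$ and $n^{1/5}$. Table sizes are exponential in these quantities.

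On any hypertree, with $k\ge3$ bounded and boundedly many values per variable, $\Theta(\log n/\log\log n)$ repetitions are necessary and sufficient in the worst case for each table to have size polynomial in $n$. For clusters of bounded size, the corresponding number is $\Theta(\log n)$.

On a branching hypertree, the same number of messages can be used better. A *depth-first tour* starts at a leaf and walks around $H$, sending a message at every step. Like CommunicateBelief, it uses each edge once in each direction.

**Proposition 16** *Let $H$ have $m$ leaves, and put $K=\lfloor rm/(m-1)\rfloor$. Repeating a depth-first tour $r$ times gives $\theta\ge K-1$. Every schedule that uses each edge at most $r$ times in each direction has $\theta\le K$.*

Proof:

The $r$ tours consist of $rm$ legs between consecutive leaves. A walk with $t$ U-turns can be extended, at its ends and its U-turns, to a concatenation of $t+1$ paths between leaves. Reaching its first leaf takes at most $m-1$ legs, and so does carrying each path. So the walk is carried whenever $(t+2)(m-1)\le rm$, that is, whenever $t\le K-2$.

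For the second claim, build a walk from any leaf, matching its steps to the schedule as early as possible. At each leaf, continue to the other leaf whose path is completed last, or is never completed. During each completed path, at least $m-1$ leaves receive a message. The leaves receive at most $rm$ messages in total. So the walk of $K+1$ such paths is not carried, and it has $K$ U-turns. $\square$

With three leaves, for example, tours reach a turn number of about $3r/2$, where CommunicateBelief reaches $r$.

## 9 Conclusion

A linkage tree need not represent the belief over its d-sepset for UpdateBelief to produce exact cluster posteriors. For every schedule with turn number $\theta\ge1$, and for $n\ge k\ge3$, the cluster size needed in the worst case is of order $k(n/k)^{1/\theta}$. Only the compilation and the number of exchanges differ from [12]. Each exchange still involves only shared variables and takes two local propagations.

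The results have three limits. Exactness concerns the clusters, and the joint belief $B_i$ over a whole subnet may remain approximate. The lower bound concerns UpdateBelief on hosted forests, and does not apply to arbitrary protocols. Finally, the compilation starts from a global JT as in Definition 1, whose clusters may be much larger than those of an unconstrained JT. Whether subnets can carry out this compilation without revealing their private structure remains open.
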